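# Calibrating Easy Items Via a Sequential Two-Stage Design: Information Bursts and a Superpolynomial Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-stage design for the three-parameter logistic model asks for examinees of very low ability. We study what happens when they do not exist and the lowest available examinees are used instead. For an easy item, each round then has two design points for three parameters. We show that, after a large initial sample and with probability close to one, the maximum likelihood estimate is nevertheless consistent, and we determine the growth of its information up to logarithmic factors. The information is nearly constant between rare bursts, and a burst at round $N$ is followed by the next at round $\exp(N^{1/2+o(1)})$. As a result, the time needed to reach precision $d$ typically exceeds every power of $1/d$ but is less than $\exp(d^{-\epsilon})$. The coverage of the usual confidence ellipsoid collapses, while that of the likelihood ratio region is preserved.

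## Introduction

Chang (2012) proposed calibrating a three-parameter logistic (3PL) item in rounds. In each round, examinees at the two D-optimal points of Kalish and Rosenberger (1978) serve to estimate the discrimination and difficulty. A separate batch of low-ability examinees serves to estimate the guessing parameter. Sampling ends, in the manner of Chow and Robbins (1965), when a confidence ellipsoid is small enough. Chang observed that suitable low-ability examinees can be hard to find. If the item is easy enough, both the low batch and the lower D-optimal point lie below the available range. Does the procedure still calibrate such an item, and how long does it take?

The existing theory of adaptive designs does not answer this. Lai and Wei (1982) derived consistency from an assumed growth of the smallest eigenvalue of the information, and that growth is what is in question here. Pronzato (2010) and Freise, Gaffke and Schwabe (2021) verified such growth for adaptive D-optimal algorithms, whose designs remain nonsingular. For plug-in rules whose designs degenerate, the known phenomenon is incomplete learning, in which the estimate settles on a wrong value. Lai and Robbins (1982), den Boer and Zwart (2014) and Keskin and Zeevi (2018) showed that this has positive probability in control and pricing problems. Kaji, Kandori and Yamamoto (2026) showed that in several Bayesian decision problems it has prior probability one.

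We find a third kind of behavior. The procedure repeatedly comes close to incomplete learning and escapes each time, at times that form a tower of exponentials. We obtain upper and lower bounds on the escape times and on the information that agree up to logarithmic factors. To our knowledge, no such growth law has been established for an adaptive maximum likelihood design.

The proofs borrow two ideas. One is the Bayesian analysis of a non-Bayesian estimator (Sternby, 1977; Kumar, 1990). The other is a smoothed form of Tanaka's formula for local time (Revuz and Yor, 1999).

We first specify the procedure and then state the results. Examples and a discussion follow, and the proofs are in the appendix.

## Sequential Design and Estimation

**Design Points on a Bounded Ability Range**

An examinee of ability $\theta\in\Theta=[t,t']$ answers the item correctly with probability

$$P_\gamma(\theta)=c+(1-c)\{1+\exp[-a(\theta-b)]\}^{-1},\qquad \gamma=(-ab,a,c)'.$$

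Abilities are known exactly, and any ability in $\Theta$ is available on request. The parameter lies in a compact set $\Gamma$ on which $a>0$ and $0\le c<p_0$, for a fixed $p_0<1$. The two-stage design has the three targets

$$\theta_\ell=b-a^{-1}\log\frac{p_0-c}{1-p_0},\qquad b-\kappa/a,\qquad q(\gamma)=b+\kappa/a,$$

where $\kappa\approx1.54$ is the 82.4% logistic quantile. We call an item *easy* if $\gamma$ is interior to $\Gamma$ and

$$\max(\theta_\ell,\ b-\kappa/a)<t<q(\gamma)<t'.$$

**Truncated Two-Stage Procedure**

Chang (2012) does not specify how a request outside $\Theta$ is met. We use the nearest available ability. Let $\ell_n$ be the log-likelihood after $n$ rounds, and let $\hat\gamma_n$ maximize it over $\Gamma$.

**Step (1) Initial sample:** Test $m$ examinees of given abilities, with at least a fixed fraction in each of three fixed disjoint closed subintervals of $\Theta$.

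**Step (2) Iteration:** In round $n+1$, evaluate the three targets at $\hat\gamma_n$, move each to the nearest point of $\Theta$, and test $\nu$ examinees at each point. Denote the third point by $x_{n+1}$. Chang's batch sizes correspond to $\nu=5$.

**Step (3) Stopping:** Let $\lambda_n$ be the smallest eigenvalue of $\hat{\mathcal J}_n=-\nabla^2\ell_n(\hat\gamma_n)$, and let $C_\alpha^2$ be the upper $\alpha$ quantile of $\chi^2(3)$. Stop at

$$T_d=\inf\{n:\lambda_n\ge C_\alpha^2/d^2\}$$

and report the ellipsoid $R_{T_d}$, where $R_n=\{\gamma:(\gamma-\hat\gamma_n)'\hat{\mathcal J}_n(\gamma-\hat\gamma_n)\le C_\alpha^2\}$.

The rounds are defined for all $n$, whether or not we have stopped. When $\hat\gamma_n$ is easy, the next round has $2\nu$ examinees at $t$ and $\nu$ at $x_{n+1}=q(\hat\gamma_n)$.

## Asymptotic Properties of Estimates of Item Parameters

We suppose that the item is drawn from a continuously differentiable density $\pi$ on the set of easy items. The procedure does not use $\pi$. Probabilities, written $\Pr$, refer to the item and the responses jointly.

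**Growth of Information Under the Two-Stage Design**

**Theorem 1.** *There are events $G_m$, with $\Pr(G_m)\to1$ as $m\to\infty$, on which the following holds. The estimate $\hat\gamma_n$ converges to $\gamma$, and there are rounds $m=N_0<N_1<\cdots$ such that, for every $k$,*

$$\frac{\sqrt{N_k}}{(\log N_k)^6}\le\log N_{k+1}\le\sqrt{N_k}\,(\log N_k)^8,\tag{1}$$

$$\frac{N_k}{(\log N_k)^4}\le\lambda_n\le N_k(\log N_k)^5\qquad\text{for }2N_k\le n\le N_{k+1}.\tag{2}$$

*Moreover,*

$$\liminf_{n\to\infty}\frac{\log\lambda_n}{\log\log n}=2,\qquad\limsup_{n\to\infty}\frac{\log\lambda_n}{\log n}=1.\tag{3}$$

The case $k=0$ says that the first $\exp(m^{1/2-o(1)})$ rounds multiply the smallest eigenvalue by at most a power of $\log m$. Condition (C1) of Chang (2012) cannot detect this. It concerns the $2\times2$ matrix $\sum(1,\theta_i)'(1,\theta_i)$, and both eigenvalues of that matrix are of order $n$ here.

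Informally, the mechanism is as follows. Let $\bar x_n$ be the mean of $x_1,\dots,x_n$, and put

$$J_n=m+\sum_{i\le n}(x_i-\bar x_n)^2,\qquad D_n=x_{n+1}-\bar x_n.$$

The third parameter is learned only through the spread of the $x_i$, so $\lambda_n$ is of order $J_n$. Responses at $x_{n+1}$ move $D_n$ by about $|D_n|/J_n$, and this multiplicative noise traps $D_n$ near zero. Responses at $t$ revise $\hat c$ and so add an independent disturbance of order $1/n$. As a result, $D_n$ accumulates local time at zero at the rate $1/(nJ_n)$, whose sum diverges slowly while $J_n$ is constant. An excursion of height $J_n^{-1/2}$ therefore occurs when $\log n$ is about $\sqrt{J_n}$. Such an excursion can carry $x_n$ toward the true $q(\gamma)$ and away from $\bar x_n$. Then $J_n$ grows linearly until $\bar x_n$ catches up.

**Estimation Accuracy and Stopping Rule**

For comparison with $R_n$, let $R_n^L=\{\gamma\in\Gamma:2[\ell_n(\hat\gamma_n)-\ell_n(\gamma)]\le C_\alpha^2\}$.

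**Theorem 2.** *Fix a sufficiently large $m$, and let $d\to0$.*

*(i) On $G_m$, every $T_d$ is finite, and*

$$\liminf\frac{\log T_d}{\log(1/d)}=2,\qquad\limsup\frac{\log\log T_d}{\log(1/d)}=1.$$

*(ii) For every $K\ge3$,*

$$\Pr\left(G_m\cap\{d^{-K}<T_d<\exp(d^{-1/K})\}\right)\to\Pr(G_m).$$

*(iii) $\limsup\Pr(\gamma\in R_{T_d})\le\Pr(G_m^c)$.*

*(iv) $\limsup|\Pr(\gamma\in R^L_{T_d})-(1-\alpha)|\le\Pr(G_m^c)$. On $G_m$, the region $R^L_{T_d}$ lies within distance $(1+o(1))d$ of $\hat\gamma_{T_d}$.*

Thus a single sample path comes arbitrarily close, in exponent, to both the usual cost $d^{-2}$ and the cost $\exp(1/d)$. At a given small $d$, it is unlikely to be near either.

Part (iii) is an effect of parameter curvature (Bates and Watts, 1980). The plausible parameters lie along a curved ridge of length about $d$ and thickness about $T_d^{-1/2}$. The ridge bends by about $d^2$, so it leaves the ellipsoid once $T_d$ is much larger than $d^{-4}$.

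## Numerical Examples

Chang (2012) took $\Theta=(-3.6,3.6)$, $c=0.1$ and twenty pairs $(a,b)$. For $p_0\ge0.85$, the target $\theta_\ell$ lies below $b-\kappa/a$. The four items with the lowest value of $b-\kappa/a$ are as follows.

| $a$ | $b$ | $b-\kappa/a$ | $b+\kappa/a$ | Easy |
|---|---|---|---|---|
| 0.5 | −2 | −5.09 | 1.09 | yes |
| 0.5 | −1 | −4.09 | 2.09 | yes |
| 1 | −2 | −3.54 | −0.46 | no |
| 0.5 | 0 | −3.09 | 3.09 | no |

The two easy items are the two for which Chang reported less stable two-stage estimates of $c$. Those simulations used $d=0.5$, so our asymptotic results do not predict their sample sizes. We report no new simulations.

## Discussion

For easy items, the truncated design is consistent only because noise in the estimate of $c$ keeps disturbing the upper design point. This is too slow to be useful. An implementation should keep three design points apart, for example by moving one of the two lowest batches to $(t+x_n)/2$. Inequality (A1) below then makes the Fisher information grow linearly in every direction.

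Our results require a large initial sample and exactly known abilities. They are also averaged over a density of items, and we have not proved them for every individual $\gamma$. The powers of the logarithms in (1) and (2) are not optimized.

## Appendix A: Proofs

Fix a compact subset $\Gamma_0$ of the open set of easy items with $\pi>0$, and a compact neighborhood $\Gamma_1$ of $\Gamma_0$ in that set. Let $Z\subset(t,t')$ be a compact interval containing $q(\Gamma_1)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on these choices and on the fixed features of the problem, but not on $m$, $n$ or the data. We take $m$ large throughout.

We write $E_n$ and $\Pr_n$ for conditioning on the data up to round $n$. Put $\xi_n=x_{n+2}-x_{n+1}$ and $\sigma_n=1/n+|D_n|/J_n$. Then

$$\bar x_{n+1}=\bar x_n+\frac{D_n}{n+1},\qquad J_{n+1}=J_n+\frac{nD_n^2}{n+1},\qquad D_{n+1}=\frac{nD_n}{n+1}+\xi_n.$$

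**Geometry of the Model**

We have $1/(1-P_\gamma)=(1+e^{a(\theta-b)})/(1-c)$. Differences of such functions lie in the span of $1,e^{a\theta},e^{\tilde a\theta}$, and their derivatives in $\gamma$ lie in the span of $1,e^{a\theta},\theta e^{a\theta}$. By Rolle's theorem, $f=P_\gamma-P_{\tilde\gamma}$ therefore has at most two real zeros, counting multiplicity, when $\gamma\ne\tilde\gamma$. The same is true of every nonzero directional derivative of $P_\gamma$.

The functions $f/\|\gamma-\tilde\gamma\|$, together with the unit directional derivatives, form a compact family in $C^2(\Theta)$. Hence, in terms of divided differences,

$$\|\gamma-\tilde\gamma\|\lesssim|f(\theta_1)|+|f[\theta_1,\theta_2]|+|f[\theta_1,\theta_2,\theta_3]|\tag{A1}$$

for all $\theta_1,\theta_2,\theta_3\in\Theta$, and likewise for directional derivatives. In particular, for $z\in Z$,

$$w=(u,v,s)=(P_\gamma(t),P_\gamma(z),P_\gamma'(z))$$

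is a smooth coordinate system, uniformly bi-Lipschitz in $\gamma$. At round $n$ we always use $z=\bar x_n$.

**Lemma 1.** *Suppose rounds $1,\dots,n$ use the points $(t,t,x_i)$ with $x_i\in Z$. Then, summing over all examinees $e$ so far,*

$$\sum_e f(\theta_e)^2\asymp nf(t)^2+nf(z)^2+J_n\|\gamma-\tilde\gamma\|^2.\tag{A2}$$

*For $n\ge m$, the Fisher information $I$ in the coordinates $w$ satisfies $I\asymp Q=\mathrm{diag}(n,n,J_n)$ as a quadratic form. With $c_u=\partial c/\partial u$ and $c_s=\partial c/\partial s$,*

$$c_s\gtrsim1,\qquad c_uI_{ss}-c_sI_{us}\gtrsim I_{ss}.\tag{A3}$$

*Proof.* By (A1), the initial sample contributes an amount $\asymp m\|\gamma-\tilde\gamma\|^2$. Applying (A1) to $(t,x_i,x_j)$ gives

$$(x_i-x_j)^2\|\gamma-\tilde\gamma\|^2\lesssim f(t)^2+f(x_i)^2+f(x_j)^2.$$

Sum over $i,j$, divide by $n$, and use $|f(x_i)-f(z)|\lesssim|x_i-z|\,\|\gamma-\tilde\gamma\|$. This gives (A2). The same argument for directional derivatives gives $I\asymp Q$, since $J_n\lesssim n$ for $n\ge m$.

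Let $P_u$ and $P_s$ be the partial derivatives of $P_w(\theta)$. The function $P_s/(1-P)^2$ is a combination of $1,e^{a\theta},\theta e^{a\theta}$ with constant term $c_s/(1-c)^2$. It vanishes at $t$ and $z$ and increases at $z$, so it is $(\theta-t)(\theta-z)$ times a positive function. Letting $\theta\to-\infty$ gives $c_s\ge0$. If $c_s$ were zero, the function would have at most one zero, so $c_s>0$.

Now put $\psi=c_uP_s-c_sP_u$. Then $\psi/(1-P)^2$ has no constant term, vanishes at $z$, and is negative at $t$. It is therefore a positive multiple of $(\theta-z)e^{a\theta}$. By compactness,

$$\psi P_s\gtrsim(\theta-t)(\theta-z)^2\gtrsim P_s^2\quad\text{on }\Theta.$$

Summing over examinees with weights $1/\{P(1-P)\}$ proves (A3). ∎

**The Likelihood and the Posterior**

Given $\gamma^*\in\Gamma_0$, let $\varepsilon_e=Y_e-P_{\gamma^*}(\theta_e)$, where $Y_e$ is the response of examinee $e$. Consider three families of weights $\phi_e$, indexed by $\tilde\gamma$ and $z\in Z$:

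- $\operatorname{logit}P_{\tilde\gamma}(\theta_e)-\operatorname{logit}P_{\gamma^*}(\theta_e)$, for $\tilde\gamma\in\Gamma$;
- the second derivatives in $w$ of $\operatorname{logit}P_w(\theta_e)$, evaluated at $\tilde\gamma\in\Gamma_1$;
- $\theta_e-z$ for examinees in the third batch of a round, and zero for the others.

Fix a small $\eta>0$. Say that $\gamma^*$ *fits* at round $n$ if all these weights satisfy

$$\Big|\sum_e\phi_e\varepsilon_e\Big|\le\eta\sum_e\phi_e^2+C_\eta\log(n+m).\tag{A4}$$

When $\gamma^*$ is the true parameter, $\exp(\pm2\eta\sum\phi_e\varepsilon_e-2\eta^2\sum\phi_e^2)$ is a supermartingale. The families are bounded and Lipschitz in at most four parameters. Take a union bound over nets of mesh $1/(n+m)$ and over $n$. For a suitable $C_\eta$, it shows that the event

$$\mathcal A=\{\gamma\in\Gamma_0\text{ and }\gamma\text{ fits at every round}\}$$

has probability at least $\pi(\Gamma_0)-1/m$.

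Let $\zeta$ be the first $n$ at which either $\log(n+m)>J_n^{3/4}$ or no single $\gamma^*\in\Gamma_0$ fits at all rounds $0,\dots,n$. This is a stopping time for the data alone.

**Lemma 2.** *Let $m\le n<\zeta$. Then rounds $1,\dots,n+1$ use the points $(t,t,x_i)$ with $x_i\in Z$, and $|D_n|\lesssim m^{-1/8}$. On a ball $\mathcal B$ of small fixed radius about the estimate $\hat w$, the following hold.*

*(a) The log-likelihood is the sum of a function of $u$, a function of $v$ and a function of $w$. Their derivatives up to order three are $O(n)$, $O(n)$ and $O(J_n)$, respectively.*

*(b) $H=-\nabla_w^2\ell_n\asymp Q$. The $uu$ and $vv$ entries of $H-I$ are at most $\eta'n$ in absolute value, and its other entries are at most $\eta'J_n$. Here $\eta'$ can be made arbitrarily small by the choice of $\eta$ and the radius.*

*(c) Outside the concentric ball $\frac12\mathcal B$, we have $\ell_n(\hat\gamma_n)-\ell_n(\tilde\gamma)\gtrsim J_n$.*

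*Proof.* Let $\gamma^*$ fit up to round $n$, and let $i\le n$. The difference $\ell_i(\gamma^*)-\ell_i(\tilde\gamma)$ is a sum of Bernoulli Kullback–Leibler divergences minus $\sum\phi_e\varepsilon_e$, with weights from the first family. If the first $i$ rounds have the stated form, (A2) and (A4) give

$$\ell_i(\gamma^*)-\ell_i(\tilde\gamma)\ge C^{-1}J_i\|\tilde\gamma-\gamma^*\|^2-C\log(i+m).$$

Consequently

$$\|\hat\gamma_i-\gamma^*\|^2\lesssim J_i^{-1/4}\le m^{-1/4},\tag{A5}$$

so $\hat\gamma_i\in\Gamma_1$ and round $i+1$ also has the stated form. Induction proves the first assertions and (c).

For (a), use the expansion

$$\operatorname{logit}P_w(x)=\operatorname{logit}v+\frac{s(x-z)}{v(1-v)}+(x-z)^2r(w,z,x),$$

where $r$ is smooth, and the analogous expansion of $\log(1-P_w(x))$. The quadratic remainders and the initial sample contribute $O(J_n)$, together with their derivatives. Since $\sum(x_i-z)=0$, the only surviving linear term has coefficient $\sum(x_i-z)V_i$, where $V_i$ is the number correct at $x_i$. Its noise part is $O(J_n)$ by (A4). Its other part is $\nu\sum(x_i-z)\{P_{\gamma^*}(x_i)-P_{\gamma^*}(z)\}=O(J_n)$.

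For (b), write

$$H-I=\sum_e\{P_w(\theta_e)-P_{\gamma^*}(\theta_e)-\varepsilon_e\}\,\nabla_w^2\operatorname{logit}P_w(\theta_e).$$

By the same expansion and centering, the part without $\varepsilon_e$ is $O(n\|w-w^*\|)$ in the $uu$ and $vv$ entries and $O(J_n\|w-w^*\|)$ elsewhere. The sums $\sum\phi_e^2$ for these entries are $O(n)$ and $O(J_n)$, respectively. Now apply (A4), the bound $\log(n+m)\le J_n^{3/4}$, and $I\asymp Q$. ∎

The Hessian transforms by the Jacobian at a critical point, so

$$\lambda_n\asymp J_n\qquad(m\le n<\zeta).\tag{A6}$$

The off-diagonal entries of $H$ are $O(J_n)$. Together with $H\asymp Q$, this gives

$$(H^{-1})_{ss}\asymp1/J_n,\qquad\text{and all other entries of }H^{-1}\text{ are }O(1/n).\tag{A7}$$

Let $p_\kappa=1/(1+e^\kappa)$. Differentiating the identity $P_\gamma(q(\gamma))=1-p_\kappa+p_\kappa c$ shows that $g=\nabla_wq(\hat w)$ satisfies

$$(g_u,g_s)=\frac{p_\kappa}{P'_{\hat\gamma_n}(x_{n+1})}(c_u,c_s)+O(|D_n|).\tag{A8}$$

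By (A3) and continuity, $\partial q/\partial s\gtrsim1$ on $\mathcal B$.

**Lemma 3.** *Write $q=q(\gamma)$. For $m\le n<\zeta$, any real $y$ and any $h>0$,*

$$E_nP_\gamma(t)-P_{\hat\gamma_n}(t)=O(1/n),\qquad E_nP_\gamma(x_{n+1})-P_{\hat\gamma_n}(x_{n+1})=O(\sigma_n),\tag{A9}$$

$$\Pr\nolimits_n(|q-y|\le h)\lesssim h\sqrt{J_n}+n^{-2}.\tag{A10}$$

*For a stopping time $\tau$, on $\{m\le\tau<\zeta\}$,*

$$E_\tau\sup_{\tau\le n<\zeta}(x_{n+1}-q)^2\lesssim1/J_\tau.\tag{A11}$$

*Proof.* The design depends only on past data, so the posterior is proportional to $\pi e^{\ell_n}$. Put $\Delta=w-\hat w$. By Lemma 2(b), the normalizing constant is $\gtrsim e^{\ell_n(\hat w)}/(n\sqrt{J_n})$, and the posterior density on $\mathcal B$ is

$$\lesssim n\sqrt{J_n}\exp(-\Delta'Q\Delta/C).$$

By Lemma 2(c) and $\log n\le J_n^{3/4}$, the posterior mass outside $\frac12\mathcal B$ is $O(n^{-2})$. Hence $E_n\Delta'Q\Delta\lesssim1$. Integrating first in $s$ gives (A10).

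Let $\chi$ be a smooth cutoff that is supported in $\mathcal B$ and equals one on $\frac12\mathcal B$. Integration by parts gives $E_n[\chi\nabla\ell_n]=O(1)$. By Lemma 2(a), $\nabla\ell_n(w)=-H(\hat w)\Delta+O(\Delta'Q\Delta)$. So (A7) yields

$$E_n[\chi\Delta]=(O(1/n),\,O(1/n),\,O(1/J_n)).$$

Since $P_w(x_{n+1})$ equals $v$ plus $D_n$ times a smooth function of $w$, (A9) follows.

Finally, $E_n(q-x_{n+1})^2\lesssim1/J_n$, and $J_n$ is nondecreasing. Doob's inequality for the martingale $E_nq$ gives (A11). ∎

**Motion of the Design Point**

**Lemma 4.** *For $m\le n<\zeta$, we have $|\xi_n|\lesssim\sigma_n$ and $|E_n\xi_n|\lesssim\sigma_n^2$. If also $n/J_n$ exceeds a sufficiently large constant, then $\operatorname{Var}_n\xi_n\gtrsim\sigma_n^2$.*

*Proof.* Let $\ell^+$ be the log-likelihood of round $n+1$, and let $w(r)$ maximize $\ell_n+r\ell^+$ for $0\le r\le1$. By Lemma 2, this maximizer lies in $\frac12\mathcal B$, is unique, and is smooth in $r$. The corresponding negative Hessian $H_r$ satisfies (A7).

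Every derivative of $\ell^+$ involving $s$ is $O(|D_n|)$, and the others are $O(1)$. Hence

$$\dot w=H_r^{-1}\nabla\ell^+=(O(1/n),\,O(1/n),\,O(\sigma_n)).$$

Differentiating again,

$$H_r\ddot w=2\nabla^2\ell^+\dot w+\nabla^3(\ell_n+r\ell^+)[\dot w,\dot w].$$

By Lemma 2(a), the $u$ and $v$ components on the right are $O(\sigma_n+J_n\sigma_n^2)$, and the $s$ component is $O(J_n\sigma_n^2)$. Thus $\ddot w=O(\sigma_n^2)$.

Let $U$ and $V$ be the numbers correct at $t$ and $x_{n+1}$ in round $n+1$, and let $\hat p=P_{\hat\gamma_n}(x_{n+1})$. We obtain

$$\xi_n=A\,\frac{U-2\nu\hat u}{\hat u(1-\hat u)}+B\,\frac{V-\nu\hat p}{\hat p(1-\hat p)}+O(\sigma_n^2),$$

where $A=g'H^{-1}(1,0,0)'=O(1/n)$ and $B=g'H^{-1}\nabla_wP_{\hat w}(x_{n+1})=O(\sigma_n)$. The first two claims follow from this expansion and (A9).

Solving $Hy=(1,0,0)'$ row by row gives

$$A=\frac{g_u-g_sH_{us}/H_{ss}}{H_{uu}}+O(J_n/n^2).$$

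The numerator is $\gtrsim1$ by (A3), (A8) and Lemma 2(b). So $A\gtrsim1/n$ when $n/J_n$ is large. Also, $\nabla_wP_{\hat w}(x_{n+1})=(0,1,D_n)'+O(D_n^2)$, so

$$B=D_n\{g_s+O(|D_n|)\}(H^{-1})_{ss}+O(1/n).$$

Therefore $A^2+B^2\gtrsim\sigma_n^2$. Given $\gamma$ and the past, $U$ and $V$ are independent, with variances bounded away from zero. The last claim follows. ∎

**Lemma 5.** *Let $\tau$ be a stopping time and let $j\ge m$ be known at time $\tau$. Put $L=\log j$. Suppose that $j^{5/3}\le\tau<\zeta$ and $j\le J_\tau\le jL^3$. Let $\tau'$ be the first $n\ge\tau$ with $n=\zeta$ or $J_n>jL^3$.*

*(a) For $h\ge j^{-3/5}$ and $W>0$ known at time $\tau$,*

$$\Pr\nolimits_\tau\Big(\max_{\tau\le n\le\min(\tau',\,\tau e^W)}|D_n|\ge h\Big)\lesssim\frac{|D_\tau|+j^{-3/5}+W/j}{h}.$$

*(b) If $\tau\ge j^3$, then $E_\tau\log(\tau'/\tau)\lesssim L^6\sqrt j$.*

*Proof.* Put $\rho_n=j/n$ and

$$F_n(y)=\int_0^y\arctan(x/\rho_n)\,dx.$$

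Then $F_n\ge0$, $|F_n'|\le2$, $yF_n'(y)\ge0$, and $F_n(y)\ge|y|/5$ for $|y|\ge\rho_n$. For bounded $y$, differentiation in $\rho_n$ gives

$$0\le F_{n+1}(y)-F_n(y)\lesssim jn^{-2}\log n.$$

For $\tau\le n<\tau'$,

$$\frac{\rho_n+|D_n|}{jL^3}\le\sigma_n\le\frac{\rho_n+|D_n|}{j}.$$

By Lemma 4, $|D_{n+1}-D_n|\lesssim(\rho_n+|D_n|)/j$. Hence $F_n''\asymp\rho_n/(\rho_n+|D_n|)^2$ throughout the segment from $D_n$ to $D_{n+1}$. Taylor's formula and Lemma 4 now give

$$E_nF_{n+1}(D_{n+1})-F_n(D_n)\le C\Big(\frac1{nj}+\sigma_n^2+\frac{j\log n}{n^2}\Big).\tag{A12}$$

Here we dropped the term $-F_n'(D_n)D_n/(n+1)$, which is nonpositive. For $n\ge j^3$, the variance bound of Lemma 4 applies, and we also get

$$E_nF_{n+1}(D_{n+1})-F_n(D_n)\ge\frac1{CL^6nj}-C\Big(\sigma_n^2+\frac{|D_n|}{n}\Big).\tag{A13}$$

Summing over $\tau\le n<\tau'$, we have $\sum D_n^2\lesssim jL^3$, and therefore $\sum\sigma_n^2\lesssim L^3/j$.

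For (a), sum (A12) and stop also when $|D_n|$ first reaches $h$. The total drift is $O(W/j+j^{-3/5})$. Since $h\ge\rho_n$, Markov's inequality gives the result.

For (b), the Cauchy–Schwarz inequality gives $\sum|D_n|/n\lesssim L^{3/2}/j$, which also bounds the movement of $\bar x_n$. Let $\tau''$ be any bounded truncation of $\tau'$. By (A11), with Lemma 4 for the final step, $E_\tau|D_{\tau''}-D_\tau|\lesssim j^{-1/2}$. Hence

$$E_\tau F_{\tau''}(D_{\tau''})-F_\tau(D_\tau)\lesssim j^{-1/2}.$$

Summing (A13) gives $E_\tau\log(\tau''/\tau)\lesssim L^6\sqrt j$. Monotone convergence completes the proof. ∎

**Proof of Theorem 1**

Starting from $N_0=m$, define

$$\tau_k=\lceil N_k^{7/4}\rceil,\qquad j_k=J_{\tau_k},\qquad N_{k+1}=\inf\{n>\tau_k:J_n>j_k(\log j_k)^3\}.$$

We show that the condition

$$2N_k<\zeta,\qquad J_{2N_k}\ge N_k/(\log N_k)^3\tag{A14}$$

propagates from $k$ to $k+1$. It holds on $\mathcal A$ for $k=0$. Condition on the data up to round $2N_k$, assume (A14), and abbreviate $N=N_k$, $N'=N_{k+1}$, $\tau=\tau_k$, $j=j_k$ and $L=\log j$.

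*The design settles.* For $2N\le n<\zeta$, the identity $(n+1)D_{n+1}=nD_n+(n+1)\xi_n$ and Lemma 4 give

$$E_n[(n+1)^2D_{n+1}^2]\le(1+C/J_n^2)\,n^2D_n^2+C.$$

By (A14), the product of the factors $1+C/J_n^2$ up to round $\tau$ is bounded. Therefore

$$E_{2N}[D_n^2;\ n\le\zeta]\lesssim N^2/n^2+1/n\qquad(2N\le n\le\tau).$$

On $\mathcal A$ we have $\zeta>\tau$, because $\log(\tau+m)\le J_{2N}^{3/4}$. Apply Markov's inequality to $D_\tau^2$ and to $\sum_{2N\le n<\tau}D_n^2$, and recall that $J_{2N}\lesssim N$. On $\mathcal A$, outside an event of conditional probability $O(1/\log N)$, we obtain

$$N/(\log N)^3\le j\le N\log N,\qquad|D_\tau|\le N^{-2/3}\le j^{-3/5}.\tag{A15}$$

In particular, $j^{5/3}\le\tau\le j^2$.

*The plateau and the burst.* Put $\delta=j^{-1/2}/L$, $h=\delta/L^2$ and $W=\sqrt j/L^4$. Each of the following events fails with conditional probability $O(1/L)$.

1. $|q-\bar x_\tau|\ge\delta$. This follows from (A10).
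2. $|D_n|<h$ for $\tau\le n\le\min(N',\zeta,\tau e^W)$. This follows from Lemma 5(a).
3. $\log\min(N',\zeta)\le2L^7\sqrt j$. This follows from Lemma 5(b) and Markov's inequality, applied at round $\lceil j^3\rceil$ if that round precedes both $N'$ and $\zeta$.
4. $|x_{n+1}-q|\le\delta/8$ for $N'\le n<\zeta$. This follows from (A11), because $J_{N'}>jL^3$.

Suppose that $\mathcal A$ and all four events occur. If $\zeta\le2N'$, event 3 gives $\log(\zeta+m)\le j^{3/4}\le J_\zeta^{3/4}$, which is impossible on $\mathcal A$. So $\zeta>2N'$.

Use event 2 for rounds up to $j^3$ and the Cauchy–Schwarz inequality for later rounds. This gives

$$|\bar x_{N'}-\bar x_\tau|\le\sum_{\tau\le n<N'}\frac{|D_n|}{n+1}\le3hL+CL^{3/2}/j\le\delta/8.$$

Events 1 and 4 then imply $|D_{N'}|\ge3\delta/4$. In view of event 2, this forces $N'>\tau e^W$. Thus

$$|D_{N'}|\ge h,\qquad\sqrt j/L^4\le\log N'\le2L^7\sqrt j.\tag{A16}$$

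The means of $x_1,\dots,x_{N'}$ and of $x_{N'+1},\dots,x_{2N'}$ also differ by at least $3\delta/4$. Their between-group sum of squares gives

$$J_{2N'}\ge\frac{N'}2\Big(\frac{3\delta}4\Big)^2\ge\frac{N'}{4jL^2}\ge\frac{N'}{(\log N')^3}.$$

This is (A14) for $k+1$.

*Conclusion.* Let $G_m$ be the event that $\mathcal A$ occurs and (A14)–(A16) hold for every $k$. Each cycle fails on $\mathcal A$ with conditional probability $O(1/\log N_k)$, and each successful cycle has $\log N_{k+1}\ge N_k^{1/3}$. Hence

$$\Pr(G_m)\ge\pi(\Gamma_0)-O(1/\log m).$$

Letting $\Gamma_0$ increase sufficiently slowly with $m$ gives $\Pr(G_m)\to1$.

On $G_m$ we have $\zeta=\infty$ and $J_n\to\infty$, so (A5) gives consistency. Inequality (1) follows from (A15) and (A16). Inequality (2) follows from (A6), (A14) and the bound $J_{N_{k+1}}\le j_k(\log j_k)^3+C$.

For $2N_k\le n\le2N_{k+1}$, monotonicity of $J_n$ gives $\lambda_n\ge N_k^{1-o(1)}\ge(\log n)^{2-o(1)}$. Also $\lambda_n\lesssim n$. These two bounds are attained in exponent at $n=N_{k+1}$ and $n=2N_k$, respectively. This proves (3). ∎

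**Proof of Theorem 2**

*(i)* The bounds $(\log n)^{2-o(1)}\le\lambda_n\lesssim n+m$ give $d^{-2}\lesssim T_d\le\exp(d^{-1-o(1)})$. If $C_\alpha^2/d^2=\lambda_{2N_k}$, then $T_d\le2N_k=d^{-2-o(1)}$. If $C_\alpha^2/d^2=N_k(\log N_k)^6$, then $T_d>N_{k+1}=\exp(d^{-1+o(1)})$.

*(ii)* Put $x=\log(1/d)$. Suppose that $G_m$ occurs and no $\log N_k$ lies in $[x/K,Kx]$. For small $d$, there is then a $k$ with $N_k<d^{-1/K}$ and $N_{k+1}>d^{-K}$. By (A6), (2) and the monotonicity of $J_n$, we have $N_{k+1}<T_d\le2N_{k+1}$. By (1), this gives $d^{-K}<T_d<\exp(d^{-1/K})$.

It remains to show that, on $G_m$, some $\log N_k$ lies in $[x/K,Kx]$ with probability tending to zero. Put $y=2\log x$. For small $d$, such an index has $k\ge2$. By (1) and (A16), with a constant $C$ depending on $K$,

$$|\log N_{k-1}-y|\le C\log y,\qquad y^{1.9}\le j_{k-2}\le y^{2.1}.$$

On $G_m$, at most one $j_i$ lies in the latter range. Let $i$ be the first index for which this happens, and put $j=j_i$, which is known at time $\tau_i$.

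Set $n_1=\lceil e^{y-C\log y}/4\rceil$, so that $n_1\ge j^3$. On the event under consideration, $N_{i+1}>2n_1$, and hence

$$\sum_{n_1\le n<2n_1}D_n^2\le2j(\log j)^3.$$

So there is a first round in $[n_1,2n_1)$ with $|D_n|\le j^{-3/5}$. By (A16), $|D_n|$ reaches $h=j^{-1/2}(\log j)^{-3}$ at round $N_{i+1}\le e^{y+C\log y}$. Apply Lemma 5(a) from that first round, with $W=2C\log y+2$. It bounds the probability of this by

$$O\big((j^{-3/5}+W/j)/h\big),$$

which tends to zero uniformly over $y^{1.9}\le j\le y^{2.1}$.

*(iii)* By (ii), it suffices to show that the posterior probability of $R_n$ tends to zero uniformly when $n=T_d$ and $d^{-5}<n<\zeta$. At such a round, (A6) and the bounded increments of $J_n$ give $J_n\asymp d^{-2}$.

Let $e=(e_0,e_1,e_2)'$ be a unit vector orthogonal to $\nabla_\gamma u$ and $\nabla_\gamma v$ at $\hat\gamma_n$. We claim that the second derivatives of $u$ and $v$ in the direction $e$ cannot both vanish. Suppose that they do, and differentiate the identity

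$$1+e^{-ab+a\theta}=(1-c)/(1-P_\gamma(\theta))$$

twice in this direction, at $\theta=t$ and at $\theta=z$. The right side has second derivative zero, so $(e_0+e_1\theta)^2=0$ at both points. Thus $e_0=e_1=0$. The first derivative then gives $e_2=0$, a contradiction. By compactness, the larger of the two second derivatives is bounded away from zero in absolute value.

By Lemma 2(b), any $\gamma\in R_n$ has the form $\hat\gamma_n+\omega e+O(n^{-1/2})$ with $|\omega|\lesssim d$. Taylor's formula and the claim give

$$\omega^2\lesssim|u-\hat u|+|v-\hat v|+n^{-1/2}.$$

For $M\ge1$, the posterior probability that $|u-\hat u|+|v-\hat v|>Mn^{-1/2}$ is $O(M^{-2})$. Outside that event, $\gamma\in R_n$ implies $|q-x_{n+1}|\lesssim\sqrt M\,n^{-1/4}$. By (A10),

$$\Pr\nolimits_n(\gamma\in R_n)\lesssim M^{-2}+\sqrt M\,(J_n^2/n)^{1/4}\lesssim M^{-2}+\sqrt M\,d^{1/4}.$$

Let $d\to0$ and then $M\to\infty$.

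*(iv)* At $n=T_d<\zeta$ we again have $J_n\asymp d^{-2}$ for small $d$. On $\mathcal B$, Lemma 2(a) gives

$$2[\ell_n(\hat w)-\ell_n(w)]=\Delta'H(\hat w)\Delta+O\big(d\,(\Delta'Q\Delta)^{3/2}\big).$$

Combine this with the posterior bounds in the proof of Lemma 3. Dominated convergence shows that the posterior law of the left side tends to $\chi^2(3)$, uniformly in the data. Hence

$$\Pr(\gamma\in R^L_{T_d},\ T_d<\zeta)=(1-\alpha)\Pr(T_d<\zeta)+o(1).$$

Since $G_m\subset\{T_d<\zeta\}$, the coverage claim follows.

By Lemma 2(b), (c) and the expansion above, points of $R^L_{T_d}$ satisfy $\Delta'H(\hat w)\Delta\le C_\alpha^2+o(1)$. On this set, the map from $w$ to $\gamma$ is linear up to an error $O(d^2)$. The stopping inequality $\lambda_n\ge C_\alpha^2/d^2$ then gives the stated radius. ∎
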